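# The Depth of Local Solutions in Inverse Linear Programming

Claude

*Autonomous unpublished manuscript*

**Summary.** In the inverse linear programming problem of Dempe and Lohse, the right-hand side and the objective of a linear program are chosen from affine sets so that an optimal solution comes as close as possible to a point $x^0$. We ask how far the distance to $x^0$ must rise along a feasible path from a local to a global solution. For the $l_1$-norm the worst case is governed by a number $\lambda$ that depends only on the constraint matrix. For flows in a network with cycles, $\lambda$ is the length of a longest cycle. If $\lambda\ge2$ and $f^*$ is the optimal value, the feasible points of value at most $r$ can be contracted to one point without exceeding the value $f^*+\lambda(f^*+r)/2$. Two diagonal copies of any such matrix attain this bound. We also find the best factor for every $l_p$-norm. Finally, for the $l_1$-norm and fixed rational $\lambda\ge2$, it is PSPACE-hard to approximate the escape level of a given local solution within any constant factor below $\lambda+1$.

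## 1 Introduction

Fix a matrix $A\in\mathbb R^{m\times n}$ of rank $m$ and write $\Psi(b,c)$ for the optimal set of

$$\max\{c^\top x:\ Ax=b,\ x\ge0\}.\tag{1}$$

Given affine subspaces $\mathcal B\subseteq\mathbb R^m$, $\mathcal C\subseteq\mathbb R^n$ and an observation $x^0\in\mathbb R^n$, Dempe and Lohse [6] study the problem

$$\min\{f(x):=\|x-x^0\|:\ x\in\Psi(b,c),\ b\in\mathcal B,\ c\in\mathcal C\}.\tag{2}$$

Unlike Ahuja and Orlin [1], they do not assume that $x^0$ itself can be made optimal. They show that local optimality can be verified in polynomial time under a rank condition and differentiability of $f$. Suppose that a local solution has been found and is not global. How much worse must the fit become before it can become better?

We answer this question with bounds that do not depend on $\mathcal B$, $\mathcal C$ or the number of parameters (Theorem 1). We then show that the bounds are attained (Theorem 2). For the $l_1$-norm, no polynomial algorithm improves the resulting factor unless P = PSPACE (Theorem 3).

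Earlier work on such problems gives closed-form solutions when $c$ is only normalized [4], NP-hardness for convex lower level problems [2], and NP-completeness of reaching a polyhedral target set [3]. Connectedness of unions of optimal sets is classical in vector optimization [14]. Critical point theory describes how sublevel sets change under complementarity constraints [11]. These results do not bound the level at which two solutions become connected, and we know of no earlier bound of this kind for (2). The closest analogue is discrete. Two set covers can be transformed into each other through covers of at most twice the larger size [10], and beating the factor 2 is NP-hard [12] and even PSPACE-hard [9].

Throughout, (2) is assumed to be feasible and $\|\cdot\|$ is an $l_p$-norm, $1\le p\le\infty$.

## 2 Sublevel Sets and Depth

Let $F$ be the set of all $x$ that are feasible for (2) with some $b$ and $c$. As in [6], a *local optimal solution* is a local minimizer of $f$ on $F$. Put $I(x)=\{i:x_i=0\}$, and for $I\subseteq\{1,\dots,n\}$ put

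$$X_I=\{x\ge0:\ Ax\in\mathcal B,\ x_I=0\},$$
$$\mathcal C_I=\{c\in\mathcal C:\ \exists y:\ A^\top y\ge c,\ (A^\top y-c)_i=0\ \ \forall i\notin I\}.$$

By complementary slackness, the conditions $Ax\in\mathcal B$, $c\in\mathcal C$, $x\in\Psi(Ax,c)$ hold if and only if $(x,c)\in X_I\times\mathcal C_I$ for some $I$, and then $I=I(x)$ may be taken. Thus $F$ is the union of the polyhedra $X_I$ with $\mathcal C_I\ne\emptyset$, and the optimal value $f^*$ is attained. We write $F_r=\{x\in F:f(x)\le r\}$.

**Definition 1.** *The pass height $H(x^1,x^2)$ of $x^1,x^2\in F$ is the infimum of all $R$ such that a continuous path in $F_R$ joins the two points. For $\bar x\in F$ with $f(\bar x)>f^*$, the escape level is*

$$E(\bar x)=\inf\{H(\bar x,x):\ x\in F,\ f(x)<f(\bar x)\},$$

*and $E(\bar x)-f(\bar x)$ is the depth of $\bar x$.*

This notion of depth is the one used for simulated annealing [8].

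*Example 1.* For $\alpha\ge1$ take the $l_1$-norm and

$$A=(1\ \ \alpha\ \ \alpha),\quad \mathcal B=\{\alpha\},\quad \mathcal C=\{(0,-\tau,\tau-1):\tau\in\mathbb R\},\quad x^0=(0,1,1).$$

Then $F$ consists of the segments from $(\alpha,0,0)$ to $(0,1,0)$ and to $(0,0,1)$. The last two points are global solutions of value 1, and their pass height is $\alpha+2$. So any bound must depend on $A$. For the seminorm $|x_1|$ both points have value 0 and pass height $\alpha$, which is why we exclude seminorms.

For a basis $\beta\subseteq\{1,\dots,n\}$ with complement $\nu$, let $T_\beta=A_\beta^{-1}A_\nu$ be the simplex tableau. Define

$$\sigma_p=\max_\beta\ \max\{\|T_\beta v\|_p:\ v\ge0,\ \|v\|_p\le1\},\qquad \lambda=1+\sigma_1,$$

with $\sigma_p=0$ if $m=n$.

*Remark 1.* The number $\sigma_1$ is the largest $l_1$-norm of a tableau column. Pivoting replaces a nonzero entry by its reciprocal, so $\lambda\ge2$ unless all tableaux vanish. For the incidence matrix of a connected network with one row deleted, the tableau columns describe fundamental cycles. If the network is not a tree, $\lambda$ is therefore the length of a longest undirected cycle.

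*Remark 2.* Several observations with coupled parameters lead to (2) with a block diagonal matrix. Its $\sigma_p$ is the maximum over the blocks, so it does not grow with the number of observations.

For general $p$ we also need the constant

$$K_p=\max\Big\{\big\|\big(\xi,\ \zeta+\tfrac{\sigma_p}2(\xi+\eta)\big)\big\|_p:\ \xi,\eta,\zeta\ge0,\ \|(\xi,\eta,\zeta,\zeta)\|_p=2^{1/p}\Big\}.\tag{3}$$

Taking $\eta=\zeta=0$ shows $K_p\ge2^{1/p}$. Moreover,

$$K_1=\lambda+1,\qquad K_2=\sqrt{2+\sigma_2^2},\qquad K_\infty=1+\sigma_\infty .$$

The first and last values are immediate. The number $K_2^2$ is the largest eigenvalue of $\begin{pmatrix}2&\sigma_2\\ \sigma_2&1+\sigma_2^2\end{pmatrix}$.

## 3 Contraction via Parameter Paths

For a basis $\beta$ and a set $J$ disjoint from $\beta$, let $P_{\beta,J}x$ be obtained from $x$ by setting $x_J$ to zero and adding $A_\beta^{-1}A_Jx_J$ to $x_\beta$. This map is linear and preserves $Ax$, but it need not preserve nonnegativity. The first lemma is a form of the classical proximity argument, cf. [5].

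**Lemma 1.** *Let $x\ge0$ and $c\in\mathcal C_I$. Then $\Psi(Ax,c)$ contains a convex combination of the points $P_{\beta,I\setminus\beta}\,x$, where $\beta$ ranges over the bases.*

*Proof.* Let $x'$ arise from $x$ by setting $x_I$ to zero. Then $x'\in\Psi(Ax',c)$. The set $\Psi(Ax,c)$ is nonempty by primal and dual feasibility. Choose $\hat x$ in it with $\|\hat x-x'\|_1$ minimal, and put $z=\hat x-x'$. Let $O$ be the cone of all $g$ such that $g_i\ge0$ whenever $z_i\ge0$ and $g_i\le0$ whenever $z_i\le0$.

Suppose that $0\ne g\in O$ and $Ag=0$. For small $\varepsilon>0$, both $x'+\varepsilon g$ and $\hat x-\varepsilon g$ lie componentwise between $x'$ and $\hat x$, so they are nonnegative. Optimality of $x'$ gives $c^\top g\le0$. Hence $\hat x-\varepsilon g$ belongs to $\Psi(Ax,c)$ and is closer to $x'$, a contradiction.

Thus $\{g\in O:Ag=Az\}$ is a polytope, and $z$ is a convex combination of its vertices. The support of a vertex $g$ indexes linearly independent columns, so it lies in some basis $\beta$. The points $x'+g$ and $P_{\beta,I\setminus\beta}\,x$ agree outside $\beta$ and have the same image under $A$. They are therefore equal. □

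Now let $x^j\in\Psi(b^j,c^j)$ with $b^j\in\mathcal B$, $c^j\in\mathcal C$ for $j=1,2$. Put $x(t)=(1-t)x^1+tx^2$ and $b(t)=Ax(t)$. For fixed $t\in[0,1]$ we move the parameters along three segments:

$$(b^1,c^1)\ \to\ (b(t),c^1)\ \to\ (b(t),c^2)\ \to\ (b^2,c^2).\tag{4}$$

Let $\mu(t)$ be the maximum of $f(P_{\beta,J}\,x(t))$ over all bases $\beta$ and all $J\subseteq(I(x^1)\cup I(x^2))\setminus\beta$.

**Lemma 2.** *For every $(b,c)$ on the path (4), the set $\Psi(b,c)$ contains a point of value at most $\max\{f(x^1),f(x^2),\mu(t)\}$.*

*Proof.* We have $c^j\in\mathcal C_{I(x^j)}$. On the middle segment, therefore, $c\in\mathcal C_{I(x^1)\cup I(x^2)}$. The claim there follows from Lemma 1 and convexity of $f$.

On the first segment $b=b(\tau)$ with $0\le\tau\le t$. By Lemma 1 it suffices to bound $f(P_{\beta,I(x^1)\setminus\beta}\,x(\tau))$ for each $\beta$. This convex function of $\tau$ equals $f(x^1)$ at $\tau=0$ and is at most $\mu(t)$ at $\tau=t$. The last segment is symmetric. □

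**Lemma 3.**

(a) *If $p=1$ and $\lambda\ge2$, then $t=\lambda/(2\sigma_1)$ lies in $[0,1]$ and $\mu(t)\le f(x^1)+\frac\lambda2(f(x^1)+f(x^2))$.*

(b) *For every $p$ we have $\mu(1/2)\le 2^{-1/p}K_p\,\|(f(x^1),f(x^2))\|_p$.*

*Proof.* Fix $\beta$ and $J$, and write $x=x(t)$ and $d^j_i=|x^j_i-x^0_i|$. At each $i\in J$ one of $x^1_i,x^2_i$ is zero, and the other is at most $d^1_i+d^2_i$.

(a) We have $t\le1$ because $\sigma_1\ge1$. By the definition of $\sigma_1$,

$$f(P_{\beta,J}x)\le\sum_{i\in J}\big(|x_i^0|+\sigma_1x_i\big)+\sum_{i\notin J}|x_i-x_i^0|.$$

Since $\sigma_1t=\frac\lambda2$ and $\sigma_1(1-t)=\frac\lambda2-1$, the $i$th term is at most

- $d_i^1+\frac\lambda2(d_i^1+d_i^2)$ if $i\in J$ and $x_i^1=0$;
- $d_i^2+(\frac\lambda2-1)(d_i^1+d_i^2)$ if $i\in J$ and $x_i^2=0$;
- $d_i^1+d_i^2$ if $i\notin J$.

The first expression dominates the other two. Summing over $i$ gives (a).

(b) For $i\in J$, one of $d^1_i,d^2_i$ equals $|x_i^0|$. Call the other one $d_i$, so that $0\le x_i\le(|x_i^0|+d_i)/2$. Put $\xi=\|x^0_J\|_p$ and $\eta=\|(d_i)_{i\in J}\|_p$. Let $\zeta,\zeta_1,\zeta_2$ be the norms of $x-x^0$, $d^1$, $d^2$ restricted to the complement of $J$. Then

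$$f(P_{\beta,J}x)\le\big\|\big(\xi,\ \zeta+\tfrac{\sigma_p}2(\xi+\eta)\big)\big\|_p .$$

From $\zeta\le(\zeta_1+\zeta_2)/2$ we get

$$\|(\xi,\eta,\zeta,\zeta)\|_p\le\|(\xi,\eta,\zeta_1,\zeta_2)\|_p=\|(f(x^1),f(x^2))\|_p .$$

Now (3) and homogeneity give (b). □

We call $F_r$ *contractible in* $F_R$ if the inclusion $F_r\to F_R$ is homotopic to a constant map. In that case any two points of $F_r$ have pass height at most $R$.

**Theorem 1.** *Let $r\ge f^*$. Then $F_r$ is contractible in $F_R$ in each of the following cases:*

(a) *$p=1$, $\lambda\ge2$ and $R=f^*+\frac\lambda2(f^*+r)$;*

(b) *$1\le p\le\infty$ and $R=2^{-1/p}K_p\,\|(f^*,r)\|_p$.*

*In particular, $F_r$ is always contractible in $F_{K_pr}$.*

*Proof.* In both cases $R\ge r$. Choose one point from each nonempty $\mathcal C_I$, and let $\mathcal C'$ be the convex hull of these points. For $\rho\ge f^*$ put

$$\Gamma_\rho=\bigcup_I\ \{x\in X_I:f(x)\le\rho\}\times(\mathcal C_I\cap\mathcal C'),\qquad S_\rho=\{(Ax,c):(x,c)\in\Gamma_\rho\}.$$

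Thus $S_\rho$ consists of those $(b,c)\in\mathcal B\times\mathcal C'$ for which $\Psi(b,c)$ contains a point of value at most $\rho$.

The sets $F_\rho,\Gamma_\rho,S_\rho$ are finite unions of compact convex sets, hence compact Euclidean neighborhood retracts. The maps $(x,c)\mapsto x$ and $(x,c)\mapsto(Ax,c)$ send $\Gamma_\rho$ onto $F_\rho$ and onto $S_\rho$. Their fibers are the compact convex sets

$$\{x\}\times(\mathcal C_{I(x)}\cap\mathcal C')\qquad\text{and}\qquad\{x\in\Psi(b,c):f(x)\le\rho\}\times\{c\}.$$

A continuous surjection between compact Euclidean neighborhood retracts with contractible fibers is a homotopy equivalence [13]. So both maps are homotopy equivalences. They commute with the inclusions from level $r$ to level $R$, and it suffices to contract $S_r$ in $S_R$.

Fix $(b^1,c^1)\in S_{f^*}$ and take $t$ from the relevant part of Lemma 3. The path (4) depends continuously on its endpoint $(b^2,c^2)\in S_r$. By Lemmas 2 and 3 it stays in $S_R$. Traversing these paths backwards gives the contraction. □

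**Corollary 1.** *For the $l_1$-norm and $\lambda\ge2$, every local optimal solution $\bar x$ that is not global has depth at most $(\frac\lambda2-1)f(\bar x)+(\frac\lambda2+1)f^*$.*

*Example 2.* In a transportation problem with $k\ge2$ sources, a cycle has at most $2k$ arcs. For the $l_1$-norm, every feasible $\bar x$ is therefore joined to a global solution at level at most $f^*+k(f^*+f(\bar x))$. This holds for any number of sinks, observations and parameters.

## 4 Sharpness of the Bounds

Our lower bounds use the following observation. Suppose that $c_\beta=0$, and let $x\ge0$ satisfy $x_\beta>0$. Complementary slackness then forces $y=0$, so

$$x\in\Psi(Ax,c)\iff c_\nu\le0\ \text{ and }\ c_\nu^\top x_\nu=0.\tag{5}$$

The implication from right to left does not need $x_\beta>0$.

**Theorem 2.** *Let $A$ be any matrix with $\lambda\ge2$. There are instances of (2) with matrix $\operatorname{diag}(A,A)$, in which $\mathcal B$ and $\mathcal C$ are lines, with the following properties.*

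(a) *For $p=1$ and any prescribed $0\le r_1<r_2$: the optimal value is $r_1$, and some local optimal solution $\bar x$ has $f(\bar x)=r_2$ and $E(\bar x)=r_1+\frac\lambda2(r_1+r_2)$.*

(b) *For any prescribed $p$: we have $f^*>0$, and two global optimal solutions have pass height $K_pf^*$.*

*Proof.* Choose a basis $\beta$ and vectors $v\ge0$, $u$ with $\|v\|_p=\|u\|_p=1$ and $T_\beta v=\sigma_pu$. Write points as $(x_\beta,x_\nu;x'_\beta,x'_\nu)$, and let $\mathbf 1$ denote a vector of ones. For numbers $\xi_1,\xi_2,\omega,\zeta\ge0$ and large $L$, set

$$\begin{aligned}
x^0&=(L\mathbf 1,\ \xi_1v;\ L\mathbf 1,\ \xi_2v),\\
x^1&=(L\mathbf 1+\zeta u,\ 0;\ L\mathbf 1+\zeta u,\ \omega v),\\
x^2&=(L\mathbf 1+\zeta u,\ \omega v;\ L\mathbf 1+\zeta u,\ 0).
\end{aligned}$$

Then $f(x^1)=\|(\xi_1,\omega-\xi_2,\zeta,\zeta)\|_p$ and $f(x^2)=\|(\omega-\xi_1,\xi_2,\zeta,\zeta)\|_p$. Both choices below have $\omega>0$. Let $\mathcal B$ be the line through the right-hand sides $b^1,b^2$ of $x^1,x^2$, and let

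$$\mathcal C=\{(0,(\tau-1)\mathbf 1;\ 0,-\tau\mathbf 1):\ \tau\in\mathbb R\}.$$

Among the nonnegative points with right-hand side in $\mathcal B$, let $G_1$ consist of those with $x_\nu=0$ and $G_2$ of those with $x'_\nu=0$. Then $x^j\in G_j\subseteq F$. A point of value less than $L$ has positive basic parts. If it is feasible, it lies in $G_1\cup G_2$ by (5).

A point of $G_1\cap G_2$ is determined by its right-hand side $(1-t)b^1+tb^2$, $t\in\mathbb R$. Its value is

$$\|(\xi_1,\ \xi_2,\ \zeta+\sigma_p\omega t,\ \zeta+\sigma_p\omega(1-t))\|_p .$$

By convexity and symmetry this is smallest at $t=1/2$. Call the minimum $R$, and take $L>R$. Since $G_1$ and $G_2$ are closed, every path in $F$ from $G_1$ to $G_2$ reaches a value of at least $R$. Let $m_j\le f(x^j)$ be the minimum of $f$ on $G_j$. Then $f^*=\min\{m_1,m_2\}$, and the bounds of Theorem 1 for $r=\max\{m_1,m_2\}$ must be at least $R$.

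(a) Take $\xi_1=r_1$, $\xi_2=\omega=(r_1+r_2)/2$ and $\zeta=0$. Then $f(x^j)=r_j$ and $R=r_1+\frac\lambda2(r_1+r_2)$. The bound of Theorem 1(a) is strictly increasing in $f^*$ and in $r$, which forces $m_1=r_1$ and $m_2=r_2$. Thus $x^2$ minimizes $f$ on $G_2$. It lies outside $G_1$, so it is locally optimal. All better points lie in $G_1$, whence $E(x^2)\ge R$. Theorem 1 gives equality.

(b) Take a maximizer $(\xi,\eta,\zeta)$ in (3), and put $\xi_1=\xi_2=\xi$ and $\omega=\xi+\eta$. Here $\omega>0$ because $K_p>1$. We get $f(x^j)=2^{1/p}$ and $R=2^{1/p}K_p$. By symmetry $m_1=m_2=f^*$, and Theorem 1(b) gives $R\le K_pf^*$. Hence $f^*=2^{1/p}$ and $H(x^1,x^2)=K_pf^*$. □

*Remark 3.* In these instances the columns in the supports of $x^1$ and $x^2$ contain a basis. So the full rank condition of [6] does not improve the bounds. Example 1 shows that the factor $K_1=\lambda+1$ can also occur when $b$ is fixed.

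The two theorems settle what happens under the assumption of [1] that $x^0\in F$.

**Corollary 2.** *Consider the $l_1$-norm. If $\lambda\le2$ and $x^0\in F$, then every $F_r$ with $r\ge0$ is contractible, and $x^0$ is the only strict local optimal solution. If $\lambda>2$, some instance with matrix $\operatorname{diag}(A,A)$ and $x^0\in F$ has a local optimal solution of positive depth.*

*Proof.* For $f^*=0$, Theorem 1 gives $R=r$, by part (a) if $\lambda=2$ and by part (b) if $\lambda=1$. A strict local solution $\bar x$ is isolated in the connected set $F_{f(\bar x)}$, which contains $x^0$. So $\bar x=x^0$. The last assertion is Theorem 2(a) with $r_1=0$. □

## 5 The Complexity of the Escape Level

In this section $p=1$. If $\bar x\in F$ is not globally optimal and $x^*$ is, Theorem 1 gives

$$f(\bar x)\le E(\bar x)\le H(\bar x,x^*)\le(\lambda+1)f(\bar x).\tag{6}$$

We show that it is PSPACE-hard to tell the two ends of this range apart.

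A *weighted polyhedron* is a set $\{s\ge0:Us=\tilde s\}$ together with weights $w_i\ge0$. We put $W(s)=\sum_{i:s_i>0}w_i$. Inequalities are expressed by slack variables of weight zero. The next lemma uses the isolation idea of Valiant and Vazirani [15].

**Lemma 4.** *Fix $\delta>0$. In time polynomial in $k$ one can construct a rational weighted polyhedron $D$, with distinguished variables $a\in[0,1]^k$, such that*

1. *$W\ge1$ on $D$;*
2. *every $a\in\{0,1\}^k$ extends to a point of $D$ with $W=1$;*
3. *$W\ge2-\delta$ at every point of $D$ with $a\notin\{0,1\}^k$.*

*Proof.* Consider a gate with inputs $y_1,y_2\in[0,1]$ and output $y_3$, described by

$$|y_1-y_2|\le y_3\le\min\{y_1+y_2,\ 2-y_1-y_2\}.$$

If one input is 0, the output equals the other input. If one input is 1, the output equals one minus the other. For $V\subseteq\{1,\dots,k\}$, start with the constant 0 and feed the variables $a_i$, $i\in V$, into a chain of such gates. The final output $\pi_V$ is integral if $a$ is integral. It is fractional if exactly one $a_i$ with $i\in V$ is fractional.

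Choose a prime $q\in[2k,4k]$ and put $\ell=\lfloor\log_2q\rfloor$. For $(g,h)\in\mathbb Z_q^2$ and $0\le j\le\ell$ let

$$V(g,h,j)=\{i:\ ((gi+h)\bmod q)<2^j\}.$$

Given a nonempty $Y\subseteq\{1,\dots,k\}$, choose $j$ with $\theta:=2^j|Y|/q\in(\frac14,\frac12]$. For uniformly random $(g,h)$ the residues $gi+h$ are uniform and pairwise independent. Hence $V(g,h,j)$ meets $Y$ in exactly one element with probability at least $\theta-\theta^2\ge3/16$.

Fix $N$ with $(13/16)^N\le\delta$, and call an $N$-tuple of pairs $(g,h)$ a seed. Each of the $q^{2N}$ seeds determines a vector of $N(\ell+1)$ outputs $\pi_{V(g,h,j)}$. Require this vector to be a convex combination of the vertices of the unit cube. The at most $(2q)^N$ coefficients are new variables, each of weight $q^{-2N}$. All other weights are zero.

Every seed has at least one positive coefficient, and exactly one if $a$ is integral. If $a$ is not integral, let $Y$ be the set of its fractional coordinates. At least a fraction $1-\delta$ of the seeds then have a fractional output, and hence at least two positive coefficients. □

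**Theorem 3.** *Fix a rational matrix $A$ with $\lambda\ge2$ and a number $\varepsilon\in(0,1)$. Consider rational instances of (2) with the $l_1$-norm whose matrix is block diagonal with blocks $A$ and $(1)$. Suppose that a local optimal solution $\bar x$ and a global optimal solution $x^*$ with $f(x^*)<f(\bar x)$ are supplied. It is PSPACE-hard to distinguish between*

$$H(\bar x,x^*)\le(1+\varepsilon)f(\bar x)\qquad\text{and}\qquad E(\bar x)\ge(\lambda+1-\varepsilon)f(\bar x).$$

*Proof.* The satisfying assignments of a 3-CNF formula form a graph in which two assignments are adjacent if they differ in one variable. It is PSPACE-complete to decide whether two distinct satisfying assignments $\bar a,a^*\in\{0,1\}^k$ lie in the same component [7]. We reduce from this problem. The idea of updating several encoded copies of an assignment one at a time comes from work on reconfiguration, cf. [12]. Fix a small rational $\delta>0$ and put $M=\lceil1/\delta\rceil$.

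*A weighted polyhedron.* Take $M$ copies of $D$, with distinguished variables $a^1,\dots,a^M$, and divide all weights by $M$. For each $a^j$, require the literals of every clause to sum to at least 1. Using auxiliary variables of weight zero, require $\|a^j-a^{j'}\|_1\le1$ for all $j,j'$. Finally add the variables

$$s_{\rm start}=\sum_j\|a^j-\bar a\|_1,\qquad s_{\rm goal}=\sum_j\|a^j-a^*\|_1$$

with weights $\delta$ and $2\delta$, respectively. Both expressions are affine on the cube. Call the result $Q=\{s\ge0:Us=\tilde s\}$.

We have $W\ge1+\delta$ on $Q$. Setting all copies to $\bar a$ gives a point $\bar s$ with $W(\bar s)=1+2\delta$. Setting all copies to $a^*$ gives a point $s^*$ with $W(s^*)=1+\delta$.

*The instance of (2).* Choose a basis $\beta$ and a coordinate unit vector $e\in\mathbb R^\nu$ with $\|T_\beta e\|_1=\sigma_1$, and put $L=\lambda+2$. Each coordinate $i$ of $Q$ receives two blocks.

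- A block $A$ has observation $(L\mathbf 1,w_ie)$ and right-hand side $LA_\beta\mathbf 1+(w_i-u_i)A_\nu e$. Its objective is given by $c_\beta=0$ and $c_\nu=-s_ie-(\mathbf 1-e)$.
- A block $(1)$ has observation 0, right-hand side $\delta u_i$ and objective 0.

The affine sets $\mathcal B$ and $\mathcal C$ are obtained by letting $u$ and $s$ range over the solutions of $\sum_iu_i=1$ and $Us=\tilde s$. Equations for them can be computed in polynomial time.

For $s\in Q$ let $G(s)$ be the set of nonnegative points whose $i$th pair of blocks is

$$\big(L\mathbf 1+(w_i-u_i-z_i)T_\beta e,\ z_ie\big)\quad\text{and}\quad\delta u_i,$$

where $u,z\ge0$, $\sum_iu_i=1$ and $s^\top z=0$. This polyhedron depends only on the support of $s$, and

$$G\big(\tfrac12(s+s')\big)=G(s)\cap G(s').\tag{7}$$

By (5), each $G(s)$ lies in $F$, and every feasible point of value less than $L$ lies in $G(s)$ for some $s\in Q$. On $G(s)$,

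$$f=\|w-z\|_1+\sigma_1\|w-z-u\|_1+\delta\ \ge\ \lambda\|w-z\|_1-\sigma_1+\delta\ \ge\ 1+\lambda(W(s)-1)+\delta.\tag{8}$$

Equality holds if $z_i=0$ for $s_i>0$, $z_i=w_i$ for $s_i=0$, and $u=(w-z)/W(s)$. The resulting point is nonnegative because $w_i\le1$ and $\sigma_1<L$. Denote it by $x[s]$.

Put $\bar x=x[\bar s]$ and $x^*=x[s^*]$. Then

$$f(\bar x)=1+(2\lambda+1)\delta,\qquad f(x^*)=1+(\lambda+1)\delta,$$

and $x^*$ is globally optimal by (8). A feasible point better than $\bar x$ lies in some $G(s)$ with $W(s)<1+2\delta$. This forces $s_{\rm goal}=0$, so all copies equal $a^*$. Then $s_{\rm start}>0$ and $z_{\rm start}=0$. At $\bar x$ we have $z_{\rm start}=\delta$, so $\bar x$ is locally optimal.

*The assignments are connected.* Follow a path from $\bar a$ to $a^*$, performing each step in one copy after another. This gives points $\bar s=s^0,s^1,\dots,s^*$ of $Q$ in which every copy of $D$ contributes weight $1/M$. Consecutive points differ in just one copy, apart from the auxiliary and distance variables. Their midpoints therefore satisfy $W\le1+1/M+3\delta\le1+4\delta$.

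By (7), every segment of the polygonal path

$$x[s^0],\quad x[\tfrac12(s^0+s^1)],\quad x[s^1],\quad\dots,\quad x[s^*]$$

lies in one of the sets $G(s^j)$. Convexity of $f$ gives $H(\bar x,x^*)\le1+(4\lambda+1)\delta$.

*The assignments are not connected.* Suppose that a path in $F$ leads from $\bar x$ to a better point, with $f<\lambda+1-\sigma_1\delta$ throughout. If a point of the path lies in $G(s)$, then $W(s)<2-\delta$ by (8). By Lemma 4, some copy $a^j$ in $s$ is integral, and it is then a satisfying assignment.

For each component $\Lambda$ of the graph, let $Z_\Lambda$ be the union of the sets $G(s)$ for which some copy in $s$ belongs to $\Lambda$. These sets are finite unions of polyhedra, hence closed, and they cover the path.

They are also disjoint on the path. Indeed, let a point of the path lie in $G(s)\cap G(s')$, where $s$ has a copy in $\Lambda$ and $s'$ has a copy in $\Lambda'$. By (7), the midpoint of $s$ and $s'$ has an integral copy. This copy is a vertex of the cube, so it is the same in $s$ and in $s'$. It is a satisfying assignment within distance 1 of both $\Lambda$ and $\Lambda'$. Hence $\Lambda=\Lambda'$.

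The path therefore stays in a single $Z_\Lambda$. But it starts in the set belonging to the component of $\bar a$ and ends in the set belonging to the component of $a^*$. This contradiction shows $E(\bar x)\ge\lambda+1-\sigma_1\delta$.

As $\delta\to0$, the two bounds divided by $f(\bar x)$ tend to $1$ and to $\lambda+1$. A choice of $\delta$ depending only on $\lambda$ and $\varepsilon$ completes the proof. □

Combining (6) with Theorem 3 gives the exact approximation threshold.

**Corollary 3.** *For the instances of Theorem 3, the number $(\lambda+1)f(\bar x)$ lies between $E(\bar x)$ and $(\lambda+1)E(\bar x)$. For fixed $\gamma<\lambda+1$, no polynomial algorithm always returns a number between $E(\bar x)$ and $\gamma E(\bar x)$, unless P = PSPACE.*

*Example 3.* The matrix $A=(1\ \ \lambda-1)$ realizes every rational $\lambda\ge2$. For integral $\lambda$ one may instead take the reduced incidence matrix of a cycle of length $\lambda$. The lower level problem in Theorem 3 is then a flow problem on cycles and single arcs that share one node. Already for triangles, every local solution $\bar x$ that is not global has escape level at most $4f(\bar x)$. Yet it is PSPACE-hard to distinguish an escape level of at most $1.01f(\bar x)$ from one of at least $3.99f(\bar x)$.
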